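\documentclass{ifacconf}
\usepackage{natbib,amsmath,amssymb,bm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\kt}{\kappa_{\mathrm{tube}}}
\newcommand{\kf}{\kappa_{\mathrm{freq}}}
\newcommand{\kT}{\kappa_{\mathcal{T}}}

\begin{document}
\begin{frontmatter}

\title{Distributed MPC: How Far Anonymous Local Tests Can Improve on Locally Designed Tubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper bounds the factor by which a local stability test can tolerate stronger coupling than locally designed tubes, in networks of discrete-time linear subsystems with at most $d$ states each. The tubes may choose their constraint sets. The test may use arbitrary certificates, but it must be valid for networks of every size and cannot use subsystem identities. Suppose that the test, like the tubes, stays valid when indistinguishable links are swapped on line. If links are treated as one-way, the factor is at most $2d-1$, and this constant is optimal for every $d$. If the test may pair opposite links, the worst-case factor is $d\sqrt{(1+\alpha)/(1-\alpha)}$ up to absolute constants, where $\alpha<1$ bounds the local spectral radii. For fixed wiring and one-way links the factor can be infinite. In that setting, tubes designed frequency by frequency are optimal among tests that inspect only incoming links, and are within a sharp factor $\sqrt d$ of all local tests.
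\end{abstract}

\end{frontmatter}

\section{Introduction}
In tube-based distributed model predictive control (MPC), each subsystem regards the influence of its neighbours as a bounded disturbance and rejects it with a local robust controller \citep{Mayne2005,Farina2012,Riverso2013}. \citet{Hernandez2016} showed that this construction also settles global stability: when every local tube is constraint admissible, the local feedback gains stabilize the whole network. They also observed that the condition is conservative, traced this to the need for a \emph{square} (Cartesian product) invariant set, and asked which couplings allow such a set.

One may hope for a better theorem of the same kind, with the tubes replaced by another hypothesis that each subsystem can verify for itself. Comparison systems \citep{Rakovic2010}, dissipation inequalities \citep{Langbort2004} and frequency-domain conditions are all candidates. Comparing them one at a time, however, cannot show how much room for improvement remains.

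In this paper, tubes are compared with all local tests at once. A local test may attach arbitrary data to subsystems and links, and perform arbitrary computations on the data in each neighbourhood. It must be valid for networks of every size, and it is anonymous, i.e., it cannot rely on subsystems having unique names. The tubes are free to choose their constraint sets. For linear subsystems with at most $d$ states, the ratio between the coupling strengths tolerated by the test and by the tubes behaves as follows.
\begin{itemize}
\item Suppose the test stays valid when indistinguishable links are swapped on line, as the tubes do. If it treats links as one-way, the ratio is at most $2d-1$, and no smaller constant works (Theorem~\ref{thm.1}). In this class, tubes are optimal for scalar subsystems and lose at most a factor $3$ for second-order ones.
\item If such a test may also pair opposite links, as passivity arguments do, the worst-case ratio is of order $d\sqrt{(1+\alpha)/(1-\alpha)}$, where $\alpha$ bounds the local closed-loop spectral radii (Theorem~\ref{thm.2}).
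\item If the wiring is fixed and links are one-way, the ratio can be infinite. The best test that inspects only incoming links is then a frequency-wise version of the tubes. Inspecting outgoing links as well gains at most a further factor $\sqrt d$, which is attained (Theorem~\ref{thm.3}).
\end{itemize}
None of these bounds depends on the number of subsystems or neighbours. The constant $2d-1$ comes from a sharp bound on the impulse response of a strictly proper system (Lemma~\ref{lem.peak}), which refines that of \citet{Boyd1987}.

Section~\ref{sec.2} defines tubes and local tests, and Section~\ref{sec.3} reviews the closest earlier work. The bounds are proved in Section~\ref{sec.4}. The examples showing that they are sharp follow in Section~\ref{sec.5}, and Section~\ref{sec.6} concludes.

\subsubsection{Notation.}
The spectral radius, spectral norm and Frobenius norm are $\rho(\cdot)$, $\|\cdot\|$ and $\|\cdot\|_F$. A matrix is Schur if $\rho<1$, and a contraction if its norm is at most one. Also, $\|x\|_P^2=x^*Px$ and $\|H\|_\infty=\max_{|z|=1}\|H(z)\|$. The Minkowski sum is $\oplus$, the Euclidean unit ball is $\mathbb{B}$, and the $j$th coordinate vector is $\mathsf{u}_j$. A \emph{body} is the closed unit ball of a real or complex norm. For $0\le\alpha<1$, $\chi(\alpha)=\sqrt{(1+\alpha)/(1-\alpha)}$.

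\section{Preliminaries}\label{sec.2}
\subsection{Networks and tubes}
A network $\Sigma$ has finitely many subsystems and links. Link $e$ runs from a source $s(e)$ to a receiver $r(e)\neq s(e)$. The links entering and leaving subsystem $i$ form the sets $\mathcal{I}_i$ and $\mathcal{O}_i$. Once the local loops $u^i=K_ix^i$ are closed, the dynamics are
\begin{equation}\label{eq.net}
x^i_{t+1}=F_ix^i_t+\sum_{e\in\mathcal{I}_i}E_ex^{s(e)}_t,\qquad x^i_t\in\mathbb{R}^{n_i},
\end{equation}
or $\bm{x}_{t+1}=\bm{F}\bm{x}_t$, where $F_i=A_{ii}+B_{ii}K_i$. The network obtained by multiplying every $E_e$ by $\kappa>0$ is written $\kappa\Sigma$.

\begin{assum}
Every $F_i$ is Schur, and every $n_i\le d$.
\end{assum}

\begin{defn}[Tube margin]
The network admits tubes if there are bodies $\mathbb{Z}_i$ such that, for all $i$,
\begin{equation}\label{eq.tube}
F_i\mathbb{Z}_i\oplus\bigoplus_{e\in\mathcal{I}_i}E_e\mathbb{Z}_{s(e)}\subset\inte\mathbb{Z}_i .
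\end{equation}
The margin $\kt(\Sigma)$ is the supremum of those $\kappa$ for which $\kappa\Sigma$ admits tubes.
\end{defn}

\begin{rem}
With one link $A_{ij}+B_{ij}K_j$ per neighbour, \eqref{eq.tube} describes a contractive square set. With separate links for $A_{ij}$ and $B_{ij}K_j$, it is the admissibility condition of \citet{Hernandez2016}, with inclusions in the interior and with the constraint sets left free. Indeed, given \eqref{eq.tube}, take $\mathbb{X}_i=\mathbb{Z}_i\oplus\epsilon\mathbb{B}$ and $\mathbb{U}_i=K_i\mathbb{Z}_i\oplus\epsilon\mathbb{B}$ for a small $\epsilon$. A common scaling fits these sets inside any prescribed neighbourhoods of the origin. Conversely, given admissible tubes, take convex hulls, add small $F_i$-contractive ellipsoids, and replace each resulting set $\mathbb{S}$ by $\mathbb{S}\oplus(-\mathbb{S})$. The results below hold under either convention.
\end{rem}

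\subsection{Local tests}
A network may \emph{declare} some disjoint pairs $\{e,\bar e\}$ of opposite links, so that $s(\bar e)=r(e)$ and $r(\bar e)=s(e)$. If none is declared, the network is called \emph{one-way}. A one-way network may contain opposite links, but the test is not told so.

A \emph{labelling} attaches an arbitrary object to each subsystem and each link. The \emph{type} of a subsystem consists of $F_i$ and its label. The type of a link consists of $E_e$, its label, the types of its source and receiver, and the matrix and label of its partner if it has one. The \emph{view} of subsystem $i$ consists of its own type and the two multisets of link types in $\mathcal{I}_i$ and $\mathcal{O}_i$.

\begin{defn}[Local test]
A local test $\mathcal{T}$ is any set of views. It accepts a network if, for some labelling, every view belongs to $\mathcal{T}$. It is \emph{sound} if $\bm{F}$ is Schur for every accepted network. It is \emph{upstream} if membership in $\mathcal{T}$ does not depend on $\mathcal{O}_i$. Its margin $\kT(\Sigma)$ is the supremum of those $\kappa$ for which it accepts $\kappa\Sigma$, or zero if there are none.
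\end{defn}

Labels can hold constraint sets, storage functions, multipliers, or the transcript of a negotiation between neighbours. Some restriction such as anonymity is unavoidable: with unique names and unlimited labels, each label could verifiably describe the whole network.

An \emph{exchange} swaps the sources of two links of the same type, and the receivers of their partners if they are paired, without creating a self-loop. No view is changed by an exchange.

\begin{defn}[Exchange safety]
A sound test is exchange-safe if, for every accepted network and accepting labelling, all trajectories stay bounded when arbitrary exchanges are made between sampling instants.
\end{defn}

With labels $\mathbb{Z}_i$, condition \eqref{eq.tube} is an upstream test. It is exchange-safe, because the product of the $\mathbb{Z}_i$ remains contractive after every exchange. The same reasoning applies to any test whose checks force a sum or maximum of local norms, fixed by the labels, to decrease at each step.

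\begin{exmp}\label{ex.1}
The third example of \citet{Hernandez2016} has two scalar subsystems and
\[
\bm{F}=\begin{bmatrix}0.14016&0.679302\\-0.014412&0.99437\end{bmatrix}.
\]
Here $\rho(\bm{F})\approx0.983$, but $\kt\approx0.703$. Regard the two links as one-way, and connect two copies of each subsystem in the ring $1\to2\to1'\to2'\to1$. The ring has the same views, and its spectral radius is approximately $1.006$. Hence no sound local test accepts the original network, whatever the shape of the sets it uses.
\end{exmp}

\section{Limits of local design: existing approaches}\label{sec.3}
Work on the synthesis of square sets, such as \citet{Nilsson2015}, gives sufficient conditions. Two other lines of work give necessary ones, and both supply ideas used here.

\subsection{Converse small-gain theorems}
Scaled small-gain conditions are necessary for stability against time-varying uncertain operators, both in peak norm \citep{Khammash1991} and in energy norm \citep{Shamma1994}. \citet{Langbort2004} give converses of this kind for link-wise dissipation inequalities. The separation argument in Proposition~\ref{prop.lmi} is the standard one from this literature. A local test is not required to tolerate uncertain operators, however, so the destabilizing operators must be realized here by wiring together exact copies of the subsystems.

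\citet{Boyd1987} bounded the peak gain of a single-input single-output system of order $n$ by $2n+1$ times its $H_\infty$ norm. Their argument gives $2n$ for strictly proper systems. Their splitting of the impulse response into even and odd terms, and their all-pass example, are both used below. The step from $2n$ to $2n-1$ needs an additional argument, and it is what makes Theorem~\ref{thm.1} exact.

\subsection{Indistinguishable networks}
That anonymous processors cannot distinguish a graph from its coverings goes back to \citet{Angluin1980}; see \citet{Boldi2002} for the directed version and \citet{Korman2010} for locally checked labels. In control, \citet{Peng2026} use indistinguishability to benchmark distributed stability certificates against the best statement that the same information allows. The aim here is to find the worst-case distance between such a benchmark and the tubes.

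Lemma~\ref{lem.design} is in the spirit of the approximation of unitary representations of free groups by finite ones \citep{Lubotzky2004}. It gives exact invariant subspaces, which are needed because $\bm{F}$ is not normal. The proof of Theorem~\ref{thm.3} uses invariant convex sets of the kind studied by \citet{Protasov1997}, and Kronecker sums of the kind that \citet{Ogura2016} use to bound the $1$-radius of a family of matrices from below.

\section{Limits of local design via copies}\label{sec.4}
A test that accepts one network also accepts many larger ones built from its copies. The stability of these larger networks forces local gain bounds, from which tubes can be constructed.

\subsection{Networks of copies}
For a tuple $S=(S_e)$ of $N\times N$ matrices, let $\bm{F}(S)$ act on tuples of $n_i\times N$ matrices $X_i$ by
\begin{equation}\label{eq.lift}
(\bm{F}(S)X)_i=F_iX_i+\sum_{e\in\mathcal{I}_i}E_eX_{s(e)}S_e .
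\end{equation}
Call $S$ \emph{compatible} if $S_{\bar e}=S_e^*$ for every declared pair. A compatible tuple $\Pi$ of permutation matrices is called a \emph{wiring}. The map $\bm{F}(\Pi)$ describes a network with $N$ copies of each subsystem, one per column. If the labels are copied too, every copy has the view of its original. Any two wirings of the same size differ by finitely many exchanges. Since a sequence of wirings can be repeated periodically, a network accepted by an exchange-safe test satisfies
\begin{equation}\label{eq.prod}
\rho\big(\bm{F}(\Pi^T)\cdots\bm{F}(\Pi^1)\big)\le1
\end{equation}
for all $T$ and all wirings $\Pi^1,\dots,\Pi^T$ of a common size.

\begin{lem}\label{lem.design}
Let $U_1,\dots,U_p\in\mathbb{C}^{m\times m}$ have norm less than one. There exist $N$, a matrix $\Omega\in\mathbb{C}^{m\times N}$ of rank $m$, and doubly stochastic matrices $D_l$ such that $\Omega D_l=U_l\Omega$ and $\Omega D_l^\top=U_l^*\Omega$ for all $l$.
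\end{lem}
\begin{pf}
For every $q\ge1$ there are points $\omega_1,\dots,\omega_N$ on the unit sphere of $\mathbb{R}^{2m}$ over which each polynomial of degree at most $q+1$ has the same mean as over the sphere \citep{Seymour1984}. The matrix $\Omega_0$ with these columns has rank $2m$, because $\Omega_0\Omega_0^\top=(N/2m)I$.

Let $\psi(t)=c(1+t)^q$, with $c$ such that $\psi(\omega^\top v)$ has spherical mean one for unit vectors $v$. By symmetry, the mean of $\omega\,\psi(\omega^\top v)$ is $\theta_qv$ for a scalar $\theta_q$. Moreover $\theta_q\to1$ as $q\to\infty$, since the weight concentrates at $v$. For an orthogonal matrix $O$, put
\[
D(O)_{ab}=\psi(\omega_a^\top O\omega_b)/N .
\]
By the choice of the points, $D(O)$ is doubly stochastic and $\Omega_0D(O)=\theta_qO\Omega_0$. Also $D(O)^\top=D(O^\top)$.

Let $\hat U_l$ represent $U_l$ on $\mathbb{R}^{2m}$, and choose $q$ with $\theta_q>\max_l\|U_l\|$. Each contraction $\hat U_l/\theta_q$ is a convex combination of orthogonal matrices $O$. Let $D_l$ be the same combination of the $D(O)$, and let $\Omega=[I\ \ \mathrm{i}I]\,\Omega_0$.
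\end{pf}

\begin{lem}\label{lem.hull}
If a convex combination $\bar A$ of finitely many matrices has $\rho(\bar A)>1$, then some product of these matrices has spectral radius greater than one.
\end{lem}
\begin{pf}
Since $\limsup_T|\tr\bar A^T|^{1/T}=\rho(\bar A)$, some $|\tr\bar A^T|$ exceeds the dimension. As $\bar A^T$ is a convex combination of products, the same is true of the trace of some product.
\end{pf}

For vectors $x$ and $(w_e)_{e\in\mathcal{I}_i}$, write $v=\sum_{e\in\mathcal{I}_i}E_ew_e$ and consider the dissipation inequality
\begin{equation}\label{eq.lmi}
\frac{J_i}{\lambda^{2}}+\sum_{f\in\mathcal{O}_i}\|x\|_{Q_f}^2\le\|x\|_{P_i}^2+\sum_{e\in\mathcal{I}_i}\|w_e\|_{Q_e}^2 .
\end{equation}

\begin{prop}\label{prop.lmi}
Let $\Sigma$ have real or complex matrices and satisfy \eqref{eq.prod}, and let $\lambda>1$. In each of the following cases there are $P_i,Q_e\succ0$, real if $\Sigma$ is real, such that \eqref{eq.lmi} holds for all $i$, $x$ and $w$:
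\begin{itemize}
\item[(a)] $\Sigma$ is one-way and $J_i=\|F_ix+v\|_{P_i}^2$;
\item[(b)] $\Sigma$ is arbitrary and $J_i=\|F_ix\|_{P_i}^2+\|v\|_{P_i}^2$.
\end{itemize}
\end{prop}
\begin{pf}
Suppose not. Let $\mathcal{L}_i(P,Q)$ be the matrix of the right side of \eqref{eq.lmi} minus the left side. No $P,Q\succeq0$ make all $\mathcal{L}_i$ positive definite, since they could be perturbed to $P,Q\succ0$. By separation of convex cones, there are $W_i\succeq0$, not all zero, with $\sum_i\tr(W_i\mathcal{L}_i(P,Q))\le0$ for all $P,Q\succeq0$.

Factor $W_i=\Xi_i\Xi_i^*$, with the same number $m$ of columns for all $i$. Let $X_i$ and $Y_e$ be the block rows of $\Xi_i$ that correspond to $x$ and $w_e$. Put $X_i^+=F_iX_i+\sum_eE_eY_e$ in case (a), and $X_i^+=[F_iX_i\ \ \sum_eE_eY_e]$ in case (b). The coefficients of $Q_e$ and $P_i$ in the trace inequality give
\[
Y_eY_e^*\preceq X_{s(e)}X_{s(e)}^*,\qquad \lambda^2X_iX_i^*\preceq X_i^+(X_i^+)^* .
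\]
Therefore $X\ne0$, and there are contractions with $Y_e=X_{s(e)}U_e$ and $\lambda X_i=X_i^+V_i$. Define
\[
(\bm{L}(U,V)X)_i=(\bm{F}(U)X)_iV_i .
\]
In case (a), $\bm{L}(U,V)X=\lambda X$. In case (b), the same identity holds after replacing $X_i$, $V_i$ and $U_e$ by
\[
[X_i\ \ 0],\qquad[V_i\ \ 0],\qquad\begin{bmatrix}0&U_e\\U_{\bar e}^*&0\end{bmatrix},
\]
where $U_{\bar e}=0$ if $e$ is unpaired. In both cases $U$ is now a compatible tuple of contractions.

Scale $U$ and $V$ down slightly, keeping $\rho(\bm{L}(U,V))>1$, and apply Lemma~\ref{lem.design} to all their members. This gives tuples $D$ and $\Delta$ of doubly stochastic matrices, with $D$ compatible, such that
\[
\bm{L}(D,\Delta)(X\Omega)=(\bm{L}(U,V)X)\Omega\quad\text{for all }X.
\]
Since $X\mapsto X\Omega$ is injective, $\rho(\bm{L}(D,\Delta))>1$. By Birkhoff's theorem, $\bm{L}(D,\Delta)$ is a convex combination of maps $\bm{R}\bm{F}(\Pi)$, where $\Pi$ is a wiring and $(\bm{R}X)_i=X_iR_i$ for permutation matrices $R_i$. By Lemma~\ref{lem.hull}, some product of such maps has spectral radius greater than one.

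Finally, $\bm{R}^{-1}\bm{F}(\Pi)\bm{R}=\bm{F}(\Pi')$ for the wiring $\Pi'_e=R_{s(e)}\Pi_eR_{r(e)}^\top$, so all factors $\bm{R}$ in a product can be moved to the left. Every $\bm{R}$ satisfies $\bm{R}^{N!}=I$. The $N!$th power of the product just found is thus a product of maps $\bm{F}(\Pi)$ alone, which contradicts \eqref{eq.prod}.
\end{pf}

\subsection{From local gains to tubes}
Given $Q_e\succ0$, factor $E_e=B_eC_e$ with $C_e=Q_e^{1/2}$. The impulse response and transfer matrix of subsystem $i$, from incoming to outgoing links, are
\[
h^i_k=\big[C_fF_i^kB_e\big]_{f\in\mathcal{O}_i,\,e\in\mathcal{I}_i},\quad H_i(z)=\sum_{k\ge0}h_k^iz^{-k-1}.
\]

\begin{lem}\label{lem.tubes}
If $\sum_k\|h^i_k\|_F\le c$ for all $i$, then $\kappa\Sigma$ admits tubes for every $\kappa<1/c$. This holds for real and for complex networks.
\end{lem}
\begin{pf}
Let $\Gamma_{fe}=\sum_k\|C_fF_i^kB_e\|$ if $s(f)=r(e)=i$, and $\Gamma_{fe}=0$ otherwise. Grouping rows by source and columns by receiver makes $\Gamma$ block diagonal. By the triangle inequality, each block has Frobenius norm at most $c$. Hence $\rho(\Gamma)\le\|\Gamma\|\le c$, and $p=\sum_{k\ge0}(\kappa\Gamma)^k\bm{1}$ is a positive vector with $\kappa\Gamma p=p-\bm{1}$. Define the bodies
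\begin{equation}\label{eq.Z}
\mathbb{Z}_i=\bigoplus_{k\ge0}F_i^k\Big(\epsilon\mathbb{B}\oplus\bigoplus_{e\in\mathcal{I}_i}\kappa p_eB_e\mathbb{B}\Big).
\end{equation}
Then $C_f\mathbb{Z}_{s(f)}\subset(p_f-1+O(\epsilon))\mathbb{B}\subset p_f\mathbb{B}$ for small $\epsilon>0$. It follows that $F_i\mathbb{Z}_i\oplus\bigoplus_e\kappa E_e\mathbb{Z}_{s(e)}\oplus\epsilon\mathbb{B}\subset\mathbb{Z}_i$.
\end{pf}

\begin{lem}\label{lem.peak}
Let $H(z)=C(zI-A)^{-1}B$ be real, with $A\in\mathbb{R}^{n\times n}$ Schur and any number of inputs and outputs. Then
\[
\sum_{k\ge0}\|CA^kB\|_F\le(2n-1)\|H\|_\infty .
\]
\end{lem}
\begin{pf}
Denote the sum by $\sigma$. It suffices to show that $\|H\|_\infty=\gamma<1$ implies $\sigma\le2n-\gamma$, since one can then rescale $H$ and let $\gamma\uparrow1$.

\emph{Normalization.} By the strict bounded real lemma, there are state coordinates in which $\left[\begin{smallmatrix}A&B\\C&0\end{smallmatrix}\right]$ has norm less than one. Replace $C$ by $(C^\top C)^{1/2}$, which changes neither $\sigma$ nor $\gamma$, and let $\tilde C=(I-C^2)^{1/2}$. Then $[A\tilde C^{-1}\ \ B]$ is a contraction. Write $A\tilde C^{-1}=\tilde BV$ with $\tilde B\succeq0$ and $V$ orthogonal, so that $BB^\top\preceq I-\tilde B^2$. Replacing $B$ by $(I-\tilde B^2)^{1/2}$ decreases neither $\sigma$ nor $\|H\|_\infty$. It may thus be assumed that
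\[
A=\tilde BV\tilde C,\quad B^2+\tilde B^2=C^2+\tilde C^2=I,\quad\|H\|_\infty\ge\gamma,
\]
where $B,\tilde B,C,\tilde C$ are positive semidefinite of order $n$.

\emph{A complementary system.} The equations
\begin{align*}
\xi&=\tilde Cx+Cw', & y&=Cx-\tilde Cw',\\
x^+&=\tilde BV\xi+Bw, & y'&=BV\xi-\tilde Bw
\end{align*}
define an orthogonal map $(x,w,w')\mapsto(x^+,y,y')$. The transfer matrix from $(w,w')$ to $(y,y')$ is therefore unitary on the unit circle. Its diagonal blocks are $H$ and $H'=D'+C'(zI-A)^{-1}B'$, where
\[
B'=\tilde BVC,\qquad C'=BV\tilde C,\qquad D'=BVC .
\]
If $S$ is its lower left block, then $H^*H=I-S^*S$ and $H'H'^*=I-SS^*$. Since $S$ is square, $\|H'\|_\infty=\|H\|_\infty$. Hence $\sigma'=\sum_k\|C'A^kB'\|_F$ satisfies
\begin{equation}\label{eq.p1}
\sigma'\ge\gamma-\|D'\| .
\end{equation}

\emph{A joint bound.} Let $\hat B=[B\ \ B']$, and let $\hat C$ stack $C$ on $C'$. Orthogonality gives $AA^\top+\hat B\hat B^\top=I$ and $A^\top A+\hat C^\top\hat C=I$, so both Gramians of $(A,\hat B,\hat C)$ equal $I$. For any $n\times n$ matrix $R=R_1R_2$,
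\begin{multline*}
\|CA^kRA^kB\|_F+\|C'A^kRA^kB'\|_F\\
\le\tfrac12\|\hat CA^kR_1\|_F^2+\tfrac12\|R_2A^k\hat B\|_F^2 .
\end{multline*}
Summed over $k$, the right side is $\frac12(\|R_1\|_F^2+\|R_2\|_F^2)$. Splitting the singular value decomposition of $R$ evenly makes this the sum of the singular values of $R$. Take $R=I$ for the even powers of $A$, and $R=A$ for the odd ones. Since $\|A\|\le1$,
\begin{equation}\label{eq.p2}
\sigma+\sigma'\le n+(n-1)+s_{\min}(A),
\end{equation}
where $s_{\min}$ is the smallest singular value.

The ordered singular values of square matrices satisfy $2s_j(XY^\top)\le s_j(X^\top X+Y^\top Y)$ \citep{Bhatia1990}. Apply this to $(BV,C)$ and to $(\tilde BV,\tilde C)$. With $\mu=\|V^\top B^2V+C^2\|$, it gives $2\|D'\|\le\mu$ and $2s_{\min}(A)\le2-\mu$. Thus $\|D'\|+s_{\min}(A)\le1$, and subtracting \eqref{eq.p1} from \eqref{eq.p2} gives $\sigma\le2n-\gamma$.
\end{pf}

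The next lemma is a Nikolskii-type inequality for rational functions, of a known kind (see \citealp{Baranov2014}). A proof is included for the constant.

\begin{lem}\label{lem.h2}
If $A$ has order $n$, $\rho(A)\le\alpha<1$ and $h_k=CA^kB$, then
$(\sum_k\|h_k\|_F)^2\le4n\chi(\alpha)^2\sum_k\|h_k\|_F^2$.
\end{lem}
\begin{pf}
Let $a_1,\dots,a_n$ be the eigenvalues of $A$. Put $f(\zeta)=\sum_kh_k\zeta^k$ and $b(\zeta)=\prod_l(\zeta-\bar a_l)/(1-a_l\zeta)$. Then $f/b$ is analytic for $|\zeta|>\alpha$ and vanishes at infinity, and $|b|=1$ on the unit circle. Let $\beta=\sqrt{1+1/n}$ and $\eta=(\beta+\alpha)/(1+\alpha\beta)$, so that $\eta>1$ and $\alpha\eta<1$. On $|\zeta|=\eta$, each factor of $b$ has modulus at most $(\eta-\alpha)/(1-\alpha\eta)=\beta$. Parseval's identity for $f$ and $f/b$ gives
\[
\sum_k\eta^{2k}\|h_k\|_F^2\le\beta^{2n}\eta^{-2}\sum_k\|h_k\|_F^2 .
\]
By Cauchy--Schwarz, the claimed inequality holds with the constant
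\[
\frac{\beta^{2n}}{\eta^2-1}=\frac{\beta^{2n}(1+\alpha\beta)^2}{(\beta^2-1)(1-\alpha^2)}\le n\beta^{2n+2}\chi(\alpha)^2,
\]
and $\beta^{2n+2}=(1+1/n)^{n+1}\le4$.
\end{pf}

\subsection{From any exchange-safe test to tubes (main result)}
\begin{thm}\label{thm.1}
For every exchange-safe local test $\mathcal{T}$ and every one-way network $\Sigma$,
\[
\kT(\Sigma)\le(2d-1)\,\kt(\Sigma).
\]
For no $d\ge1$ can the constant $2d-1$ be reduced.
\end{thm}
\begin{pf}
By scaling, it suffices to show that $\kt(\Sigma)\ge1/(2d-1)$ whenever $\mathcal{T}$ accepts $\Sigma$. In that case \eqref{eq.prod} holds, so Proposition~\ref{prop.lmi}(a) applies for each $\lambda>1$. For $|z|=\lambda$, substitute $x=(zI-F_i)^{-1}v$ in \eqref{eq.lmi}. Since $F_ix+v=zx$, the terms in $P_i$ cancel, leaving
\begin{equation}\label{eq.hinf}
\|H_i(z)\|\le1\quad\text{for }|z|=\lambda .
\end{equation}

The matrices $Q_e$, and hence $H_i$, depend on $\lambda$. However, for all vectors $a,b$ the function $a^*H_ib$ lies in the fixed finite-dimensional space
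\[
\mathcal{H}_i=\{p(z)/\det(zI-F_i):\deg p<n_i\}.
\]
On $\mathcal{H}_i\setminus\{0\}$, the ratio of the maximum moduli on $|z|=1$ and on $|z|=\lambda$ tends to one uniformly as $\lambda\downarrow1$. Thus $\|H_i\|_\infty\le1+o(1)$. Lemma~\ref{lem.peak} gives $\sum_k\|h^i_k\|_F\le2d-1+o(1)$, and Lemma~\ref{lem.tubes} gives the bound. Sharpness is proved in Section~\ref{sec.c1}.
\end{pf}

\begin{rem}
The proof also gives an explicit condition on the coupling for a square invariant set to exist. If the linear matrix inequalities \eqref{eq.lmi} are feasible with $\lambda=1$ and $J_i$ as in case (a), then \eqref{eq.Z} provides such a set for $\kappa\Sigma$, for every $\kappa<1/(2d-1)$.
\end{rem}

Declared pairs allow a test to cancel cross terms between opposite links. The benefit is limited by how slow the local loops are.

\begin{thm}\label{thm.2}
For every exchange-safe local test $\mathcal{T}$ and every network $\Sigma$ with all $\rho(F_i)\le\alpha<1$, with or without declared pairs,
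\[
\kT(\Sigma)\le2d\,\chi(\alpha)\,\kt(\Sigma).
\]
For every $d$ and $\alpha$, some such test and network have $\kT/\kt\ge d\chi(\alpha)/300$.
\end{thm}
\begin{pf}
Assume again that $\mathcal{T}$ accepts $\Sigma$, and apply Proposition~\ref{prop.lmi}(b). Let $\hat B$ be the block row of the $B_e$, $e\in\mathcal{I}_i$, and $\hat C$ the block column of the $C_f$, $f\in\mathcal{O}_i$. Setting first $w=0$ and then $x=0$ in \eqref{eq.lmi} gives
\[
P_i\succeq\lambda^{-2}F_i^\top P_iF_i+\hat C^\top\hat C,\qquad\hat B^\top P_i\hat B\preceq\lambda^2I .
\]
Iterating the first inequality, and using $\operatorname{rank}\hat B\le d$,
\[
\sum_k\lambda^{-2k}\|h_k^i\|_F^2\le\tr(\hat B^\top P_i\hat B)\le\lambda^2d .
\]
Every entry of $H_i$ lies in $\mathcal{H}_i$, where the ratio of the weighted and unweighted sums of squared coefficients tends to one uniformly as $\lambda\downarrow1$. Thus $\sum_k\|h_k^i\|_F^2\le d+o(1)$. Lemmas~\ref{lem.h2} and~\ref{lem.tubes} give the upper bound. The lower bound is proved in Section~\ref{sec.c3}.
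\end{pf}

Both upper bounds hold for each choice of the local gains, and therefore also when both margins are optimized over the gains.

\subsection{Fixed wiring}
A test that is merely sound can exploit the fact that different frequencies do not interact. Let $G_e(z)=(zI-F_{r(e)})^{-1}E_e$.

\begin{defn}[Frequency-wise tubes]
The network admits frequency-wise tubes if, for each $|z|=1$, there are bodies $\mathbb{Z}_i(z)\subset\mathbb{C}^{n_i}$ such that, for all $i$,
\begin{equation}\label{eq.freq}
\bigoplus_{e\in\mathcal{I}_i}G_e(z)\mathbb{Z}_{s(e)}(z)\subset\inte\mathbb{Z}_i(z).
\end{equation}
With the functions $\mathbb{Z}_i(\cdot)$ as labels, this is an upstream test. Its margin is denoted by $\kf(\Sigma)$.
\end{defn}

A \emph{selection} is a zero-one matrix with a single one in each column. If $\Sigma$ is one-way and all $S_e$ are selections, then \eqref{eq.lift} is a network in which every copy has the same types of incoming links as its original. It is accepted by every upstream test that accepts $\Sigma$. Let $\bm{G}(z,S)$ denote the map \eqref{eq.lift} with $F_i$ and $E_e$ replaced by $0$ and $G_e(z)$.

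\begin{lem}\label{lem.unroll}
Let $\Sigma$ be one-way and $|z|=1$. Suppose that $\rho(\bm{G}(z,S^T)\cdots\bm{G}(z,S^1))>1$ for tuples $S^t$ of selections. Then $\rho(\bm{F}(S'))>1$ for a single tuple $S'$ of selections. If the $S^t$ are wirings, so is $S'$.
\end{lem}
\begin{pf}
Let $\hat S_e$ have $S_e^t$ in block position $(t,t+1)$, with indices modulo $T$, and zeros elsewhere. Then $\bm{G}(z,\hat S)^T$ is block diagonal, and the given product is one of its blocks. Hence $\rho(\bm{G}(z,\hat S))>1$. Since $\bm{G}(\eta z,\hat S)\to0$ as $\eta\to\infty$, for some $\eta>1$ this matrix has an eigenvalue $1/\omega$ of modulus one. Equivalently, $\eta z$ is an eigenvalue of $\bm{F}(\omega\hat S)$.

By continuity, $\rho(\bm{F}(\omega'\hat S))>1$ for some root of unity $\omega'$. Let $R$ be a cyclic permutation matrix with eigenvalue $\omega'$, and put $S'_e=\hat S_e\otimes R$. Diagonalizing $R$ shows that the spectrum of $\bm{F}(S')$ contains that of $\bm{F}(\omega'\hat S)$.
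\end{pf}

\begin{thm}\label{thm.3}
The frequency-wise tube test is sound. Moreover, for every one-way network:
\begin{itemize}
\item[(a)] every sound upstream test has $\kT\le\kf$;
\item[(b)] every sound local test has $\kT\le\sqrt d\,\kf$.
\end{itemize}
The factor $\sqrt d$ is attained for every $d$. For $d=2$, there is a one-way network with $\kf=\infty$ and $\kt<\infty$.
\end{thm}
\begin{pf}
Suppose that \eqref{eq.freq} holds and $\rho(\bm{F})\ge1$. By continuity, some $\kappa\Sigma$ with $\kappa\le1$ has an eigenvalue $z$ of modulus one. Its eigenvector satisfies $x^i=\kappa\sum_eG_e(z)x^{s(e)}$. Scale it so that $x^i\in\mathbb{Z}_i(z)$ for all $i$, with some $x^i$ on the boundary. This contradicts \eqref{eq.freq}, so the test is sound.

For (a) and (b), assume by scaling that $\mathcal{T}$ accepts $\Sigma$, and fix $|z|=1$.

(a) Column-stochastic matrices are convex combinations of selections. Soundness and Lemmas~\ref{lem.hull} and~\ref{lem.unroll} therefore give
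\begin{equation}\label{eq.stoch}
\rho(\bm{G}(z,S))\le1\quad\text{for all column-stochastic }S .
\end{equation}
On tuples of sets, let $\Phi(\mathbb{Z})_i=\bigoplus_{e\in\mathcal{I}_i}G_e(z)\mathbb{Z}_{s(e)}$. Let $\tau$ be the infimum of those $\mu>0$ for which $\Phi(\mathbb{Z})\subset\mu\mathbb{Z}$ for some tuple of bodies. It suffices to prove $\tau\le1$, so suppose that $\tau>1$.

For $\mu>\tau$, the series $\mathbb{S}_\mu=\bigoplus_{k\ge0}\mu^{-k}\Phi^k(\mathbb{B})$ converges, and
\begin{equation}\label{eq.res}
\mathbb{S}_\mu=\mathbb{B}\oplus\mu^{-1}\Phi(\mathbb{S}_\mu).
\end{equation}
Let $c_\mu$ be the least number with $\mathbb{S}_\mu\subset c_\mu\mathbb{B}$. Taking support functions in \eqref{eq.res} shows that $\Phi(\mathbb{S}_\mu)\subset\mu(1-1/c_\mu)\mathbb{S}_\mu$. Hence $\tau\le\mu(1-1/c_\mu)$, and $c_\mu\to\infty$ as $\mu\downarrow\tau$. By Blaschke's selection theorem, a subsequence of $\mathbb{S}_\mu/c_\mu$ converges to a nonzero tuple $\mathbb{S}$ of symmetric compact convex sets. By \eqref{eq.res}, $\Phi(\mathbb{S})=\tau\mathbb{S}$.

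Take $1<\lambda<\tau$. The origin is in the relative interior of each $\mathbb{S}_i$, so there are polytopes with $(\lambda/\tau)\mathbb{S}_i\subset\mathbb{P}_i\subset\mathbb{S}_i$. They satisfy $\lambda\mathbb{P}\subset\Phi(\mathbb{P})$. List the vertices of $\mathbb{P}_i$ as the columns of $X_i$, with repetitions so that all lists have equal length. Written vertex by vertex, the inclusion says that $\lambda X=\bm{G}(z,S)X$ for column-stochastic matrices $S_e$. This contradicts \eqref{eq.stoch}.

(b) By soundness and Lemma~\ref{lem.unroll}, the complex network with matrices $0$ and $G_e(z)$ satisfies \eqref{eq.prod}. Apply Proposition~\ref{prop.lmi}(a) to it. For this network $h_k^i=0$ when $k\ge1$, and the argument leading to \eqref{eq.hinf} gives $\|h_0^i\|\le\lambda$. Since $h_0^i$ has rank at most $d$, it follows that $\|h^i_0\|_F\le\lambda\sqrt d$. Lemma~\ref{lem.tubes} then gives \eqref{eq.freq} for $\kappa\Sigma$ whenever $\kappa<1/(\lambda\sqrt d)$. Now let $\lambda\downarrow1$.

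The last two claims are proved in Section~\ref{sec.c2}.
\end{pf}

\begin{cor}
On one-way networks of scalar subsystems with $0\le F_i<1$, every sound local test has $\kT\le\kt$.
\end{cor}
\begin{pf}
At $z=1$, the sets in \eqref{eq.freq} are discs whose radii satisfy $\sum_e|E_e|p_{s(e)}<(1-F_i)p_i$. This is \eqref{eq.tube} for the intervals $[-p_i,p_i]$. Hence $\kf\le\kt$, and Theorem~\ref{thm.3}(b) applies with $d=1$.
\end{pf}

In particular, no sound local test improves on the tube margin of the one-way network in Example~\ref{ex.1}.

\section{Examples}\label{sec.5}
Three cases complete the proofs of the theorems.

\subsection{Case 1: the factor $2d-1$}\label{sec.c1}
Let $\mathcal{T}$ use labels $P_i,Q_e\succ0$ and require \eqref{eq.lmi} to be strict for $(x,w)\ne0$, with $\lambda=1$ and $J_i$ as in case (a). When these inequalities are summed along \eqref{eq.net}, the terms in $Q_e$ cancel. Thus $\sum_i\|x^i\|_{P_i}^2$ decreases, whatever exchanges are made, and $\mathcal{T}$ is exchange-safe.

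Following \citet{Boyd1987}, take $a_l\in(0,1)$ and a stable realization of order $d$ of the all-pass function
\[
h(z)=c^\top(zI-A)^{-1}b=\frac1z\prod_{l=1}^{d-1}\frac{1-a_lz}{z-a_l}.
\]
Let $\Sigma$ be a directed ring of three subsystems with $F_i=A$ and $E_e=bc^\top$. For $\kappa<1$, the strict bounded real lemma applied to $\kappa h$ provides a storage matrix $P$. The labels $P_i=P$ and $Q_e=cc^\top+\epsilon I$, with $\epsilon$ small, are then accepted for $\kappa\Sigma$. Hence $\kT\ge1$.

Write $\|h\|_1=\sum_k|c^\top A^kb|$. If $\kappa\Sigma$ admits tubes, put $m_i=\max_{\mathbb{Z}_i}|c^\top x|>0$. Iterating \eqref{eq.tube} gives $m_i\ge\kappa\|h\|_1m_{i-1}$ around the ring. Hence $\kt\le1/\|h\|_1$.

It remains to bring $\|h\|_1$ close to $2d-1$. Each factor in the product has the form $-a+g_a$, where $g_a=(1-a^2)/(z-a)$. As $a\uparrow1$, each coefficient of $g_a$ tends to zero, while $\|g_a\|_1\to2$ and $\|(1-z^{-1})g_a\|_1\to0$. If $f$ has summable coefficients and $f(1)=1$, dominated convergence gives $\|fg_a-g_a\|_1\to0$. Consequently
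\[
\|f\cdot(-a+g_a)\|_1\to\|f\|_1+2 .
\]
Starting from $f=1/z$ and choosing the $a_l$ one after another completes the proof of Theorem~\ref{thm.1}.

\subsection{Case 2: fixed wiring}\label{sec.c2}
First take two subsystems with
\[
F_1=F_2=\begin{bmatrix}0&0\\1&0\end{bmatrix},\ \
E_{2\to1}=\begin{bmatrix}0&1\\0&0\end{bmatrix},\ \
E_{1\to2}=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
\]
Here $\mathsf{u}_2^\top G_{1\to2}(z)(zI-F_1)^{-1}\mathsf{u}_1=z^{-3}-z^{-3}=0$. So $\Phi^4$ vanishes, and the bodies $\bigoplus_{k=0}^3\kappa^k\Phi^k(\mathbb{B})$ show that $\kf=\infty$. If ordinary tubes exist for $\kappa\Sigma$ and $m=\max_{\mathbb{Z}_2}|\mathsf{u}_2^\top x|$, two steps of \eqref{eq.tube} give $\mathbb{Z}_1\supset\kappa m[-1,1]^2$. Two more steps give $m\ge2\kappa^2m$. Hence $\kt\le1/\sqrt2$.

For the factor $\sqrt d$, use the $L=d2^d$ colours $(\sigma,j)\in\{\pm1\}^d\times\{1,\dots,d\}$. Index the subsystems by the integers modulo $2L+1$, and draw a link of the $l$th colour from each $i$ to $i+l$, for $1\le l\le L$. No two links join the same two subsystems. For a link of colour $(\sigma,j)$, put
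\[
M_e=a_eb_e^\top,\qquad a_e=\sigma/\sqrt L,\qquad b_e=2^{-d/2}\mathsf{u}_j .
\]
Summed over the colours, $\sum a_ea_e^\top=\sum b_eb_e^\top=I$. Consider any network in which each subsystem has exactly one incoming and one outgoing link of each colour. The global matrix $\bm{M}$ assembled from the $M_e$ is the isometry $\bm{x}\mapsto(b_e^\top x^{s(e)})_e$ followed by the contraction $y\mapsto(\sum_{e\in\mathcal{I}_i}a_ey_e)_i$. Therefore
\begin{equation}\label{eq.M}
\|\bm{M}\|\le1 .
\end{equation}

Let $\Sigma$ have $F_i=0$ and $E_e=M_e$, with the colours as labels. Let $\mathcal{T}$ consist of the views of $\kappa\Sigma$ for $\kappa<1$. In an accepted network, $\kappa$ is constant on each connected component. By \eqref{eq.M}, $\mathcal{T}$ is sound, and $\kT=1$.

Suppose that $\kappa\Sigma$ admits frequency-wise tubes. Let $m>0$ be the minimum over $i$ and $j$ of $\max_{\mathbb{Z}_i(1)}|\mathsf{u}_j^\top x|$. Each of the $L$ terms in \eqref{eq.freq} reaches at least $\kappa m/(2^d\sqrt d)$ in every coordinate, so $m\ge\kappa\sqrt d\,m$. Thus $\kf\le1/\sqrt d$, which completes the proof of Theorem~\ref{thm.3}.

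\subsection{Case 3: paired links}\label{sec.c3}
Let $T=\lfloor d/(9(1-\alpha^2))\rfloor$, and note that $\chi(\alpha)\le2/\sqrt{1-\alpha^2}$. If $T=0$, then $d\chi(\alpha)<18$, and the tube test itself gives the lower bound in Theorem~\ref{thm.2}. Assume therefore that $T\ge1$.

\emph{The local dynamics.} Let $\phi(\zeta)=(\zeta+\alpha)/(1+\alpha\zeta)$, and let $A_0$ be the $d\times d$ lower triangular Toeplitz matrix of its Taylor coefficients. Since $|\phi|=1$ on the unit circle, $\|A_0\|\le1$. Also $\rho(A_0)=\alpha$. If $\phi^k=\sum_jc_j\zeta^j$, then $\sum_jc_j^2=1$ and $\|A_0^k\|_F^2=\sum_{j<d}(d-j)c_j^2$.

Put $\mu=\max\{0,1-2/d\}$. On the half of the circle $|\zeta|^2=\mu$ where $\operatorname{Re}\zeta\ge0$,
\[
1-|\phi(\zeta)|^2=\frac{(1-\alpha^2)(1-\mu)}{|1+\alpha\zeta|^2}\le\frac{2(1-\alpha^2)}{d}.
\]
For $1\le k\le T$, Parseval's identity therefore gives $\sum_jc_j^2\mu^j\ge\frac12-\frac19$. By convexity, $\mu^j\le\max\{0,1-j/d\}+\mu^d$, and $\mu^d\le\exp(-2)$. Hence
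\begin{equation}\label{eq.slow}
\|A_0^k\|_F^2\ge d\big(\tfrac12-\tfrac19-\exp(-2)\big)\ge d/4 .
\end{equation}
Let $A=(1-1/(2T))^{1/2}A_0$. Then $\rho(A)\le\alpha$, and \eqref{eq.slow} gives $\|A^k\|_F^2\ge d/8$ for $1\le k\le T$.

\emph{The network and the test.} Give each link $e$ of the coloured graph in Case 2 a declared partner $\bar e$, and set
\[
F_i=A,\qquad E_e=M_eA,\qquad E_{\bar e}=-M_e^\top A .
\]
Label each link with its colour and with whether it is an original or a partner. Let $\kappa_0=1/\sqrt{8T}$, and let $\mathcal{T}$ consist of the single view that occurs in $\kappa_0\Sigma$. Every accepted network has
\[
\bm{F}=\big(I+\kappa_0(\bm{M}-\bm{M}^\top)\big)\operatorname{diag}(A,\dots,A).
\]
By skew-symmetry and \eqref{eq.M}, $\|\bm{F}\|^2\le(1+4\kappa_0^2)\|A\|^2<1$. Exchanges preserve acceptance, so $\mathcal{T}$ is exchange-safe and $\kT\ge\kappa_0$.

\emph{The tube margin.} Suppose that $\kappa\Sigma$ admits tubes, and let $m_{i,l}=\max_{\mathbb{Z}_i}|\mathsf{u}_l^\top Ax|$. Iterating \eqref{eq.tube} and discarding the partner links gives
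\[
m_{i,l}\ge\frac{\kappa}{2^d\sqrt d}\sum_{k\ge1}\sum_{(\sigma,j)}m_{s(e),j}\,|\mathsf{u}_l^\top A^k\sigma|,
\]
where $e$ is the original link of colour $(\sigma,j)$ entering $i$. Sum over $i$ and $l$. The links of each colour form a permutation of the subsystems, so the positive total $\sum_{i,l}m_{i,l}$ cancels:
\[
1\ge\frac{\kappa}{\sqrt d}\sum_{k\ge1}\sum_l2^{-d}\sum_\sigma|\mathsf{u}_l^\top A^k\sigma| .
\]
Khintchine's inequality states that $2^{-d}\sum_\sigma|v^\top\sigma|\ge\|v\|/\sqrt2$ \citep{Szarek1976}. Each row $v^\top$ of $A^k$ has $\|v\|\le1$, and so $\|v\|\ge\|v\|^2$. Therefore
\[
1\ge\frac{\kappa}{\sqrt{2d}}\sum_{k=1}^T\|A^k\|_F^2\ge\frac{\kappa T\sqrt d}{8\sqrt2}.
\]
It follows that $\kT/\kt\ge\sqrt{Td}/32$. Since $T\ge d/(18(1-\alpha^2))$, this is at least $d\chi(\alpha)/300$, which completes the proof of Theorem~\ref{thm.2}.

\section{Conclusion}\label{sec.6}
Among anonymous local tests that remain valid under exchanges, the coupling tolerated by tubes can be exceeded by at most a factor $2d-1$ on one-way networks, and this constant is exact. With paired links, the worst-case factor is of order $d\chi(\alpha)$. On one-way networks with fixed wiring, frequency-wise tubes give the largest margin available to a test that, like that of \citet{Hernandez2016}, inspects only incoming links.

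These results concern stability margins with freely chosen constraint sets. They do not address the size of the feasible region of an MPC scheme. The exact constant in Theorem~\ref{thm.2}, and the best test for fixed wiring with paired links, are not determined here.

\end{document}
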